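\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ent}{\mathbf{H}}
\newcommand{\KL}{\mathbf{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Rew}{Rew}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\title{How Much Can Satisficing Help?\\ The Best Benchmark in a High-Dimensional Linear Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Russo, Tse and Van Roy proposed that a time-sensitive learner aim at a near-optimal benchmark action, viewed as a lossy compression of the optimal one. They illustrated this view with the Gaussian linear bandit on the sphere. We find the best benchmark for probability matching in that problem, in the limit of large dimension and large noise. There is a critical horizon of $\frac32 d\sigma^2$ periods. Beyond it, no benchmark improves on Thompson sampling. Before it, the best benchmark ignores some coordinates and leaves the others uncompressed. Every benchmark that attains the rate-distortion function is strictly worse than Thompson sampling, at every horizon and every discount rate on this time scale. Satisficing Thompson sampling in its original form is no better than Thompson sampling for any tolerance. For a general well-conditioned prior covariance, we derive the discontinuous water-filling rule that gives the best benchmark.
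\end{abstract}

\section{Introduction}

Think of a recommendation system that describes items by $d$ features and meets a user whose tastes are an unknown vector $\theta$. Each response is noisy, and the user may leave long before $\theta$ is known accurately. It is natural for the system to pursue something more modest than the ideal item. It could work with a coarse catalogue that covers the feature space evenly, or it could attend to a few features and disregard the rest. Either choice gives up some eventual reward in the hope of learning faster. Which goal is best, and how much does it gain?

Russo, Tse and Van Roy \cite{rtv} gave a framework for such questions. They bound discounted regret by the shortfall of a benchmark action $\tilde A$ plus a learning cost that grows with the entropy of $\tilde A$, and they relate the tradeoff between these terms to a rate-distortion function. Their Example~2 is the problem above, with $\tilde A$ the best point in a net of the sphere. They also introduce satisficing Thompson sampling (STS), which matches its action probabilities to the posterior law of a benchmark.

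This paper determines how far that approach can go in that example. We optimize the actual reward of probability matching over all benchmarks that are possibly randomized functions of $\theta$, with no assumption of linearity, smoothness or symmetry. Measure time in units of $d\sigma^2$ periods, where $\sigma^2$ is the noise variance. The results are as follows.
\begin{itemize}
\item At a horizon $T\ge 3/2$, Thompson sampling (TS) is the best probability matching policy. At $T<3/2$, the best is TS on a fraction $2T/3$ of the coordinates (Theorem~\ref{thm:sphere}). Theorem~\ref{thm:water} gives the solution for unequal prior variances.
\item Under discounting with mean horizon at least $6/5$, the regret of every benchmark exceeds that of TS by at least a fixed multiple of its shortfall. For shorter mean horizons, dropping coordinates earns at least $94\%$ of what any benchmark can (Theorem~\ref{thm:discount}).
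\item The tolerance rule that defines STS gains nothing (Theorem~\ref{thm:sts}).
\item A benchmark that retains a fraction $c$ of the optimal reward at the smallest possible rate earns at most $c^{1/3}$ times the reward of TS (Theorem~\ref{thm:rd}). This includes optimal nets of the sphere.
\end{itemize}
The regret bound of \cite{rtv} remains valid. What fails here is the use of compression as a guide to choosing the benchmark.

Russo and Van Roy \cite{rvr} extend STS to general benchmarks and prove a rate-distortion upper bound for linear bandits. Their matching lower bound concerns infinitely many independent arms. Arumugam and Van Roy \cite{avr} compute benchmarks by solving a rate-distortion problem, and Dong and Van Roy \cite{dvr} use compression to sharpen the upper bound for TS itself. These bounds do not rank benchmarks by the regret they actually incur. For the linear bandit, Rusmevichientong and Tsitsiklis \cite{rt} find the order of the optimal regret at long horizons, and Deshpande and Montanari \cite{dm} find the order of the optimal reward at short ones. Singhvi, Zou and Bhattacharjee \cite{szb} obtain exact high-dimensional regret curves when each round offers a few fresh random arms. In their model all policies learn at the same rate, whereas here the benchmark governs what is learned. Xu, Zhu and Van Roy \cite{xzv} use coordinate truncations as learning targets in an infinite-dimensional bandit. We know of no earlier result that identifies the best benchmark in a linear bandit. Our converse builds on the score argument behind the van Trees inequality \cite{gl}, and on the observation in \cite{rt} that accurate estimation requires actions to depart from the greedy direction.

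\section{Problem Formulation}

Let $\theta\sim N(0,I_d)$. In period $t=0,1,\dots$ the agent selects $A_t\in\A$ and observes the reward
\[
R_t=\theta^\top A_t+\sigma W_t ,
\]
where the $W_t$ are independent standard normal variables. The action set is
\[
\A=\Big\{a\in\mathbb R^d:\ \sum_{i} a_i^2/\lambda_i=1\Big\},\qquad \lambda_{\min}\le\lambda_i\le 1,
\]
with $\lambda_{\min}>0$ a constant. After rescaling coordinates, this is the bandit on the unit sphere with prior variances $\lambda_i$. We call the case $\lambda_i\equiv1$ \emph{the sphere}. It is Example~2 of \cite{rtv}, with Gaussian noise and all unit vectors available. There the optimal action is $A^*=\theta/\|\theta\|$ and its mean reward is $R^*=\|\theta\|$.

Write $\F_t$ for the actions and rewards before period $t$, and $\E_t$ for expectation given $\F_t$. All limits are taken as $d\to\infty$ with $\sigma=\sigma_d\to\infty$, at any rate unless stated otherwise. The common normalization with unit noise and a parameter of norm about one corresponds to $\sigma^2=d$.

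Learning takes place over roughly $d\sigma^2$ periods, so we give each period the duration $h=1/(d\sigma^2)$. The normalized reward rate and cumulative reward of a policy are
\[
r(s)=\frac{\E[\theta^\top A_{\lfloor s/h\rfloor}]}{\sqrt d},\qquad V(T)=\int_0^T r(s)\,ds .
\]
Note that $|r(s)|\le1$. For a mean horizon $H>0$ we use the discount factor $\alpha=e^{-h/H}$. On the sphere, define
\[
\Rew(H)=\frac{1-\alpha}{\sqrt d}\,\E\sum_{t=0}^\infty\alpha^tR_t,\qquad
\Reg(H)=\frac{1-\alpha}{\sqrt d}\,\E\sum_{t=0}^\infty\alpha^t(R^*-R_t).
\]
If $\T$ is an exponential random variable with mean $H$, then
\begin{equation}\label{eq:mix}
\Rew(H)=\frac{\E[V(\T)]}{H},\qquad \Reg(H)+\Rew(H)=\frac{\E\|\theta\|}{\sqrt d}\in\Big[1-\frac1d,\,1\Big].
\end{equation}

\section{Algorithms}

A \emph{benchmark} is a random action $\tilde A$ drawn from a probability kernel at $\theta$, with randomness independent of everything else. In period $t$, \emph{probability matching} to $\tilde A$ proceeds as follows:
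\begin{enumerate}
\item Draw $\hat\theta_t$ from the posterior of $\theta$ given $\F_t$.
\item Draw $A_t$ from the benchmark's kernel at $\hat\theta_t$.
\end{enumerate}
Thus $A_t$ and $\tilde A$ have the same law given $\F_t$. This is the general form of STS studied in \cite{rvr}, and TS is the case $\tilde A=A^*$. We write $V_{\tilde A}$, $\Rew_{\tilde A}$ and $\Reg_{\tilde A}$ for its performance. The benchmark may depend on $d$, $\sigma$ and the horizon. Our bounds on the best benchmark also cover kernels chosen by a random seed known to the agent, since they hold for each value of the seed.

Let $G=\diag(g_1,\dots,g_d)$ with $g_i\ge0$ and $\sum_ig_i^2/\lambda_i=d$. The \emph{linear benchmark} with weights $g$ is the positive multiple of $G\theta$ that lies in $\A$. On the sphere, equal weights on $k$ coordinates and zero weights elsewhere give \emph{TS on $k$ coordinates}.

The original algorithm of \cite{rtv} has a benchmark that depends on past play, so we treat it separately and reserve the name STS for it. Given a tolerance $\epsilon\ge0$, say that $x$ \emph{accepts} a unit vector $a$ if $x^\top a\ge\|x\|-\epsilon$. STS draws $\hat\theta_t$ and repeats the earliest past action that $\hat\theta_t$ accepts. If there is none, it plays $\hat\theta_t/\|\hat\theta_t\|$.

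\section{Example: The Linear Bandit on the Sphere}

We begin with a fixed horizon, where the answer has a closed form. All proofs are in the appendix.

\begin{thm}\label{thm:sphere}
On the sphere, for every $T>0$, $V_{\rm TS}(T)\to T+1-\sqrt{1+2T}$ and
\[
\sup_{\tilde A}V_{\tilde A}(T)\ \longrightarrow\
\begin{cases}
\frac12\,(2T/3)^{3/2}, & T\le 3/2,\\[2pt]
T+1-\sqrt{1+2T}, & T\ge 3/2 .
\end{cases}
\]
The limit is attained by TS on $\lceil d\min\{1,2T/3\}\rceil$ coordinates.
\end{thm}

For small $T$, satisficing raises the reward from order $T^2$ to order $T^{3/2}$. At $T=3/2$, TS is still earning only half of the optimal reward per period. Yet from that horizon on, no change of benchmark helps.

For the discounted criterion, let
\[
J(H)=\E\big[(1+2\T)^{-1/2}\big],\qquad \kappa(H)=\frac{(1+H/2)J(H)-1}{H}.
\]

\begin{thm}\label{thm:discount}
On the sphere, $\Reg_{\rm TS}(H)\to J(H)$ for every $H>0$.
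\begin{enumerate}
\item[(a)] If $H\ge6/5$, then $\kappa(H)>0$, and for all $d$, $\sigma$ and $\tilde A$,
\[
\Reg_{\tilde A}(H)\ \ge\ J(H)+\kappa(H)\,\frac{\E[R^*-\theta^\top\tilde A]}{\sqrt d}-4d^{-1/4}.
\]
\item[(b)] If $H\le6/5$, then $\limsup\,\sup_{\tilde A}\Rew_{\tilde A}(H)\le\sqrt{\pi H/24}$. In the limit, TS on $\lceil5Hd/6\rceil$ coordinates earns at least $0.94\sqrt{\pi H/24}$, while TS earns at most $H$.
\end{enumerate}
\end{thm}

Part (b) shows that an impatient agent can gain an arbitrarily large factor over TS. The tolerance rule captures none of this gain.

\begin{thm}\label{thm:sts}
On the sphere, suppose $\log\sigma=o(d)$. For any tolerances $\epsilon_d\ge0$ and any $T$,
\[
r_{\rm STS}(s)\le r_{\rm TS}(s)+o(1)\quad\text{uniformly in } s\le T.
\]
In particular, $\liminf\Reg_{\rm STS}(H)\ge J(H)$ for every $H>0$.
\end{thm}

STS behaves exactly like TS until its reward nearly reaches the satisfactory level, and it stops improving soon afterward. This is consistent with the gains in the linear simulation of \cite{rtv}, which has only $d$ actions.

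\section{A General Bound and the Best Benchmark}

Theorems~\ref{thm:sphere} and~\ref{thm:discount} rest on one inequality, which holds for every benchmark in every dimension. We first introduce the function that appears in it.

\subsection{The Value of One Coordinate}

Consider a coordinate with weight $g$ in a linear benchmark. Heuristically, when its posterior variance is $x$, the agent explores it at rate $g^2x$ and earns $g(1-x)$ from it. Hence $(1/x)'=g^2x$, which gives $x(s)=(1+2g^2s)^{-1/2}$. In terms of the energy $b=g^2$, this suggests the value
\begin{equation}\label{eq:U}
U_T(b)=\int_0^T\sqrt b\,\Big(1-\frac1{\sqrt{1+2bs}}\Big)ds=\frac{(z-1)^2}{2\sqrt b},\qquad z=\sqrt{1+2Tb},
\end{equation}
with $U_T(0)=0$. Differentiation gives
\begin{equation}\label{eq:Uprime}
U_T'(b)=\frac{(z-1)^2(z+2)}{4z\,b^{3/2}}=\frac{(2T)^{3/2}}4\Big(1+\frac2z\Big)\sqrt{\frac{z-1}{(z+1)^3}} .
\end{equation}
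Let $b_c=3/(2T)$, which corresponds to $z=2$. On $[b_c,\infty)$ the derivative decreases strictly to zero, and $U_T'(b_c)=U_T(b_c)/b_c=\frac12(2T/3)^{3/2}$. Therefore
\[
\widehat U_T(b)=\begin{cases}U_T'(b_c)\,b,& b\le b_c,\\ U_T(b),& b\ge b_c\end{cases}
\]
is concave and continuously differentiable.

\subsection{General Bound}

\begin{thm}\label{thm:general}
Let $\tilde A$ be any benchmark and put $\psi=\sqrt d\,\tilde A$. For all $d,\sigma,T$ and all $g_1,\dots,g_d>0$, with $z_i=\sqrt{1+2Tg_i^2}$,
\begin{align*}
V_{\tilde A}(T)\le\frac1d\sum_{i=1}^d\Big[&U_T(g_i^2)+U_T'(g_i^2)\big(\E\psi_i^2-g_i^2\big)\\
&-\frac{(z_i-1)(z_i-2)}{4z_ig_i^3}\,\E(\psi_i-g_i\theta_i)^2\Big]+\frac{3T\max_ig_i}{d^{1/4}} .
\end{align*}
\end{thm}

The first line is a tangent to $U_T$. The next term measures how far the benchmark is from being linear, and it is a penalty exactly when $z_i>2$. This sign change is the source of the critical horizon.

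\subsection{A Water-Filling Rule}

\begin{thm}\label{thm:water}
For every $T>0$,
\begin{equation}\label{eq:program}
\sup_{\tilde A}V_{\tilde A}(T)=\max\Big\{\frac1d\sum_i\widehat U_T(b_i):\ b_i\ge0,\ \sum_i\frac{b_i}{\lambda_i}=d\Big\}+o(1).
\end{equation}
There are a cutoff $\lambda^*>0$ and a maximizer $b^*$ such that:
\begin{enumerate}
\item[(i)] if $\lambda_i<\lambda^*$, then $b_i^*=0$;
\item[(ii)] if $\lambda_i>\lambda^*$, then $b_i^*$ is the solution in $(b_c,\infty)$ of $\lambda_iU_T'(b)=\lambda^*U_T'(b_c)$;
\item[(iii)] all but at most one of the remaining coordinates have $b^*_i\in\{0,b_c\}$.
\end{enumerate}
The linear benchmark with weights $g_i=\sqrt{b_i^*}$ attains the supremum up to $o(1)$.
\end{thm}

Reverse water-filling for a Gaussian source \cite[Chapter 10]{ct} adds noise to each retained coordinate, and its weights fall continuously to zero at the cutoff. The best benchmark adds no noise, and its weights jump. It either ignores a coordinate or gives it enough weight to at least halve its variance by the horizon.

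\section{Connections to Rate Distortion Theory}

We return to the sphere. A benchmark has \emph{value} $c_d=\E[\theta^\top\tilde A]/\sqrt d$. The Gaussian rate-distortion bound, rederived in \eqref{eq:K} below, says that $\I(\theta;\tilde A)\ge-\frac d2\log(1-c_d^2)$. Call a sequence of benchmarks \emph{rate-optimal at value} $c\in(0,1)$ if
\[
c_d\to c\qquad\text{and}\qquad \I(\theta;\tilde A)\le-\frac d2\log(1-c^2)+o(d).
\]
Optimal nets have this property. The sphere can be covered by $(1-c^2)^{-d/2}e^{o(d)}$ caps of angle $\arccos c$ \cite{wyner}. If $\tilde A$ is the best of their centers, then $c_d\ge c-o(1)$, and
\[
\I(\theta;\tilde A)=\I(A^*;\tilde A)=\Ent(\tilde A)\le-\frac d2\log(1-c^2)+o(d).
\]
The rate-distortion bound then forces $c_d\to c$.

\begin{thm}\label{thm:rd}
If $\tilde A$ is rate-optimal at value $c\in(0,1)$, then for every $T>0$ and every $H>0$,
\[
\limsup V_{\tilde A}(T)\le c^{1/3}\lim V_{\rm TS}(T)
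\]
and
\[
\liminf\Reg_{\tilde A}(H)\ge J(H)+(1-c^{1/3})\big(1-J(H)\big)>\lim\Reg_{\rm TS}(H).
\]
\end{thm}

The proof shows that a rate-optimal benchmark earns $c$ times what TS would earn from the same data. Its short description does not let the agent settle on it early. It does induce more exploration, but never enough to recover the factor $c$. This resembles known facts about good codes: capacity-achieving codes are as hard to estimate as Gaussian signals below their decoding threshold \cite{mgs}, and the error of a random spherical quantizer acts like Gaussian noise \cite{kr}. Here the code is arbitrary and the observations are chosen adaptively.

\section{Conclusion}

In the linear bandit that motivated the compression view of satisficing, changing the benchmark helps only below an explicit horizon. When it helps, dropping coordinates is optimal. Compressing at the optimal rate always hurts.

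Some questions remain. For $H<6/5$ we locate the best discounted reward only to within $6\%$. Theorem~\ref{thm:general} holds at every noise level, but we show that it is tight only as $\sigma\to\infty$. Finally, apart from STS itself, our results do not cover benchmarks that are revised as data arrive.

\appendix

\section{Proof of Theorem \ref{thm:general}: The General Bound}\label{app:general}

The following notation is used in all the proofs. Put $X_t=\sqrt d\,A_t$, so that $\|X_t\|^2\le d$ and $R_t/\sigma=\sqrt h\,X_t^\top\theta+W_t$. Under any policy, the posterior of $\theta$ given $\F_t$ is $N(m_t,\Sigma_t)$, where
\[
\Lambda_t=h\sum_{j<t}X_jX_j^\top,\qquad\Sigma_t=(I+\Lambda_t)^{-1},\qquad m_t=\Sigma_t\sqrt h\sum_{j<t}X_jR_j/\sigma .
\]
Define the noise sums
\[
N_t=\sqrt h\sum_{j<t}X_jW_j,\qquad M_t=\sqrt h\sum_{j<t}m_jW_j .
\]
Since $N_t=\Sigma_t^{-1}m_t-\Lambda_t\theta$, we have
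\begin{equation}\label{eq:score}
\E_t[N_t]=m_t .
\end{equation}
The first lemma says that the part of an action along the posterior mean teaches almost nothing. The reason is that the path of a martingale is close to a subspace of low dimension.

\begin{lemma}\label{lem:mean}
For any policy and any deterministic $d\times d$ matrix $D$,
\[
\big|\E[m_t^\top DM_t]\big|\le\tfrac32\|D\|_{\rm op}\sqrt{th}\;d^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $j<t$. Since $W_j$ is independent of $(\theta,m_j)$, we have $\E[\theta^\top Dm_jW_j]=0$. Since $W_j=R_j/\sigma-\sqrt hX_j^\top\theta$, we have $\E_t[(m_t-\theta)W_j]=\sqrt h\,\Sigma_tX_j$. Hence
\[
\E[m_t^\top DM_t]=h\sum_{j<t}\E[X_j^\top\Sigma_tDm_j]=\E\tr(\mathbf X\Sigma_tD\mathbf M^\top),
\]
where $\mathbf X$ and $\mathbf M$ are the $t\times d$ matrices with rows $\sqrt hX_j^\top$ and $\sqrt h\,m_j^\top$. Now $\|\mathbf X\Sigma_t\|_{\rm op}^2=\|\Sigma_t\Lambda_t\Sigma_t\|_{\rm op}\le1/4$. So the last display is at most $\frac12\|D\|_{\rm op}\E\|\mathbf M\|_*$ in absolute value, where $\|\cdot\|_*$ is the nuclear norm.

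Let $k=\lceil\sqrt d\rceil$. Split the rows into at most $k$ consecutive blocks of length at most $\lceil t/k\rceil$. Form $\mathbf M'$ by replacing each row of $\mathbf M$ with the first row of its block. Then $\mathbf M'$ has rank at most $k$, and $\E\|\mathbf M'\|_F^2\le thd$. Each block of $\mathbf M-\mathbf M'$ has at most $t/k$ nonzero rows. The increments of $(m_j)$ are orthogonal, with total variance at most $d$, so $\E\|\mathbf M-\mathbf M'\|_F^2\le thd/k$. Therefore
\[
\E\|\mathbf M\|_*\le\sqrt k\,\sqrt{thd}+\sqrt d\,\sqrt{thd/k}\le3\sqrt{th}\;d^{3/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix a coordinate $i$ and write $g=g_i$ and $z=z_i$. For $s\in[0,T]$ let $t=\lfloor s/h\rfloor$, and define the following functions of $s$:
\[
q=\E[m_{t,i}^2],\qquad\rho=\E[\theta_iX_{t,i}]/g,\qquad e=\E[m_{t,i}M_{t,i}],\qquad S=\E(N_{t,i}-gM_{t,i})^2 .
\]
Also let $u=\psi_i/g-\theta_i$, $\delta=\E u^2$ and $\beta=\E\psi_i^2/g^2$. These do not depend on $s$.

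Probability matching gives $\E X_{t,i}^2=g^2\beta$ and $g\rho=\E[m_{t,i}X_{t,i}]=\E[m_{t,i}\psi_i]$. The variable
\[
N_{t,i}-gM_{t,i}=\sqrt h\sum_{j<t}(X_{j,i}-gm_{j,i})W_j
\]
is a sum of orthogonal terms, each orthogonal to $\theta_i$ and to $\psi_i$. The second moment of $X_{t,i}-gm_{t,i}$ is $g^2(\beta-2\rho+q)\ge0$, so
\begin{equation}\label{eq:S}
S(s)\le g^2\int_0^s(\beta-2\rho+q)\,ds' .
\end{equation}
By \eqref{eq:score}, $\E[m_{t,i}(N_{t,i}-gM_{t,i})]=q-ge$. For any real $y$, the variable
\[
v=y\,m_{t,i}-(y-1)\theta_i-(N_{t,i}-gM_{t,i})
\]
therefore satisfies
\begin{align}
\E v^2&=(y-1)^2+S-y^2q+2yge,\label{eq:v2}\\
\E[uv]&=y(\rho-q)-\tfrac12(y-1)(\beta-1-\delta).\notag
\end{align}
Now take $y=\sqrt{1+2g^2s}$, which runs over $[1,z]$ with $y\,dy=g^2ds$. Put $k=y-z/2$. Then
\[
0\le\E(v-ku)^2=(y-1)^2+S-y^2q+2yge-2ky(\rho-q)+k(y-1)(\beta-1-\delta)+k^2\delta .
\]
Integrate this over $y\in[1,z]$. By \eqref{eq:S} and Fubini's theorem,
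\[
\int_1^zS\,dy\le\int_1^z(z-y)\,y\,(\beta-2\rho+q)\,dy .
\]
After this substitution, the coefficient of $q$ in the integrand is $(z-y)y-y^2+2ky=0$, and the coefficient of $\rho$ is $-2(z-y)y-2ky=-zy$. The constant term and the coefficients of $\beta-1$ and of $\delta$ integrate, respectively, to
\begin{align*}
\int_1^z\big[(y-1)^2+(z-y)y\big]dy&=\tfrac12z(z-1)^2,\\
\int_1^z\big[(z-y)y+k(y-1)\big]dy&=\tfrac14(z-1)^2(z+2),\\
\int_1^z k(k-y+1)\,dy&=-\tfrac14(z-1)(z-2).
\end{align*}
Return to the variable $s$ and divide by $zg$:
\[
\int_0^Tg\rho\,ds\le\frac{(z-1)^2}{2g}+\frac{(z-1)^2(z+2)}{4zg}(\beta-1)-\frac{(z-1)(z-2)}{4zg}\,\delta+\frac{2g^2}z\int_0^Te\,ds .
\]
By \eqref{eq:U} and \eqref{eq:Uprime}, the first three terms on the right form the $i$th summand in the theorem. Average over $i$. The left side becomes $V_{\tilde A}(T)$. The last term becomes $d^{-1}\int_0^T\E[m_t^\top DM_t]\,ds$ with $D=\diag(2g_i^2/z_i)$. Since $\|D\|_{\rm op}\le\sqrt{2/T}\max_ig_i$, Lemma~\ref{lem:mean} bounds this by $3Td^{-1/4}\max_ig_i$.
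\end{proof}

\section{Proof of Theorem \ref{thm:water}: The Best Benchmark}

We first show that linear benchmarks earn the value suggested by \eqref{eq:U}.

\begin{lemma}\label{lem:linear}
Fix $T$ and $C$. Uniformly over linear benchmarks with weights $g_i\le C$,
\[
V_{\tilde A}(T)\ge\frac1d\sum_iU_T(g_i^2)-o(1).
\]
\end{lemma}

\begin{proof}
Here $\psi=G\theta/\nu(\theta)$, where $\nu(\theta)^2=d^{-1}\sum_ig_i^2\theta_i^2/\lambda_i$. The variable $\nu^2$ has mean one and variance $O(1/d)$, so $\E(1-\nu)^2\le\E(1-\nu^2)^2=O(1/d)$. By Bernstein's inequality, $\Prob(\nu^2>1+d^{-1/4})\le e^{-\Omega(\sqrt d)}$.

Fix $i$ and let $x_t=\E(\Sigma_t)_{ii}$. Applying Jensen's inequality to the spectral decomposition of $P=G^{1/2}\Sigma_tG^{1/2}$ gives $(P^3)_{ii}\ge P_{ii}^3$. Hence
\[
\E_t(\Sigma_tG\hat\theta_t)_i^2\ge(\Sigma_tG\Sigma_tG\Sigma_t)_{ii}\ge g_i^2(\Sigma_t)_{ii}^3 .
\]
The sample $\hat\theta_t$ is marginally $N(0,I)$, and $(\Sigma_tG\hat\theta_t)_i^2\le C^2\|\hat\theta_t\|^2$. By the Cauchy--Schwarz inequality, discarding the event $\nu(\hat\theta_t)^2>1+d^{-1/4}$ changes the expectation of this square by $o(1)$. Since $X_t=G\hat\theta_t/\nu(\hat\theta_t)$, we obtain $\E(\Sigma_tX_t)_i^2\ge g_i^2x_t^3-o(1)$. Next,
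\[
\Sigma_{t+1}=\Sigma_t-\frac{h\,\Sigma_tX_tX_t^\top\Sigma_t}{1+hX_t^\top\Sigma_tX_t},\qquad hX_t^\top\Sigma_tX_t\le\sigma^{-2}\to0 .
\]
So $x_{t+1}\le x_t-hg_i^2x_t^3+h\zeta$, where $\zeta=o(1)$ does not depend on $i$ or $t$.

The function $\bar x(s)=(1+2g_i^2s)^{-1/2}$ is convex and solves $\bar x'=-g_i^2\bar x^3$, so $\bar x(s+h)\ge\bar x(s)-hg_i^2\bar x(s)^3$. Once $3hC^2\le1$, the map $x\mapsto x-hg_i^2x^3$ is nondecreasing and $1$-Lipschitz on $[0,1]$. Induction gives $x_t\le\bar x(th)+th\zeta$.

Finally, $m_t^\top\psi-m_t^\top G\theta=(1-\nu)\,m_t^\top\psi$ has expected absolute value $O(\sqrt d)$, because $\|\psi\|^2\le d$ and $\E\|m_t\|^2\le d$. Therefore
\begin{equation}\label{eq:linrew}
r(th)=\frac{\E[m_t^\top\psi]}d=\frac1d\sum_ig_i\big(1-\E(\Sigma_t)_{ii}\big)+O(d^{-1/2}).
\end{equation}
Insert the bound on $x_t$ and integrate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:water}]
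Let $b^*$ maximize the concave program in \eqref{eq:program}. There is a multiplier $\eta>0$ such that $\lambda_i\widehat U_T'(b_i^*)\le\eta$ for all $i$, with equality when $b_i^*>0$. Put $\lambda^*=\eta/U_T'(b_c)$. The derivative $\widehat U_T'$ is constant on $[0,b_c]$ and then strictly decreasing. This gives (i) and (ii), and it shows that $b_i^*\le b_c$ when $\lambda_i=\lambda^*$. Moving energy among these last coordinates within $[0,b_c]$ changes neither the objective nor the constraint, so we can arrange (iii).

The $b_i^*$ are bounded in terms of $T$ and $\lambda_{\min}$ alone. Indeed, some $j$ has $b_j^*\le\lambda_j\le1$, so $\eta\ge\lambda_{\min}\widehat U_T'(1)$. Each positive $b_i^*$ has $\widehat U_T'(b_i^*)\ge\eta$, and $\widehat U_T'$ vanishes at infinity.

We have $U_T(b_i^*)=\widehat U_T(b_i^*)$ for all but at most one $i$. Lemma~\ref{lem:linear} thus shows that the stated linear benchmark earns the value of the program up to $o(1)$.

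For the converse, apply Theorem~\ref{thm:general} with $g_i^2=\max\{b_i^*,b_c\}$. Then $z_i\ge2$, so the $i$th summand is at most
\[
\widehat U_T(b_i^*)+\widehat U_T'(b_i^*)(\E\psi_i^2-b_i^*)\le\widehat U_T(b_i^*)+\frac\eta{\lambda_i}(\E\psi_i^2-b_i^*).
\]
Since $\tilde A\in\A$, we have $\sum_i\E\psi_i^2/\lambda_i=d$, and the last terms sum to zero. The error is $O(d^{-1/4})$ uniformly in $\tilde A$.
\end{proof}

\section{Proofs of Theorems \ref{thm:sphere} and \ref{thm:discount}: The Sphere}

On the sphere, a benchmark of value $c_d$ has $\E\|\psi-\theta\|^2=2d(1-c_d)$. With $g_i\equiv1$ and $z=\sqrt{1+2T}$, Theorem~\ref{thm:general} reads
\begin{equation}\label{eq:iso}
V_{\tilde A}(T)\le T+1-z-\Big(\frac z2-\frac32+\frac1z\Big)(1-c_d)+3Td^{-1/4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
TS has $c_d\to1$, so \eqref{eq:iso} and Lemma~\ref{lem:linear} give $V_{\rm TS}(T)\to U_T(1)=T+1-z$. By concavity, the program \eqref{eq:program} has value $\widehat U_T(1)$, which is the stated limit. For $T<3/2$, Lemma~\ref{lem:linear} shows that TS on $\lceil d/b_c\rceil$ coordinates earns at least $U_T(b_c)/b_c-o(1)=\widehat U_T(1)-o(1)$.
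\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discount}]
Since $|V(T)|\le T$, limits pass through the expectation in \eqref{eq:mix}. For $z=\sqrt{1+2\T}$ we have $\E[1/z]=J(H)$, and integration by parts gives $\E z=1+HJ(H)$. So Theorem~\ref{thm:sphere} gives $\Rew_{\rm TS}(H)\to1-J(H)$, which proves the first claim.

(a) Averaging \eqref{eq:iso} over $T=\T$ gives
\[
\Rew_{\tilde A}(H)\le1-J(H)-\kappa(H)(1-c_d)+3d^{-1/4}.
\]
Also $1-c_d\ge\E[R^*-\theta^\top\tilde A]/\sqrt d$. In view of \eqref{eq:mix}, it remains to show $\kappa(H)>0$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and put $x=H^{-1/2}$. A change of variables gives $J(H)=x\bar\Phi(x)/\varphi(x)$. Hence $\kappa(H)>0$ if and only if
\[
F(x):=\bar\Phi(x)-\frac{2x\varphi(x)}{1+2x^2}>0 .
\]
We have $F'(x)=-\varphi(x)(3-2x^2)/(1+2x^2)^2$, which is negative for $x^2\le5/6$. So it suffices to check $H=6/5$. There $J(6/5)=0.62705\ldots>5/8$, which is the required inequality.

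(b) Concavity gives $\widehat U_T(1)\le\frac12(2T/3)^{3/2}$ for all $T$. Since $\E\T^{3/2}=\frac34\sqrt\pi H^{3/2}$, the upper bound follows from Theorem~\ref{thm:sphere}. Let $p=5H/6$. By Lemma~\ref{lem:linear}, TS on $\lceil pd\rceil$ coordinates earns in the limit at least
\[
\frac{\E[p\,U_{\T}(1/p)]}H=\sqrt p\,\big(1-J(6/5)\big)\ge0.3404\sqrt H>0.94\sqrt{\pi H/24}.
\]
Finally, $1-(1+2s)^{-1/2}\le s$ gives $1-J(H)\le H$.
\end{proof}

\section{Proof of Theorem \ref{thm:sts}: The Tolerance Rule}

\begin{proof}
Fix $\eta>0$. Let $n=\lfloor T/h\rfloor=e^{o(d)}$ and $c=1-\epsilon_d/\sqrt d$. Under STS, put $B_t=\hat\theta_t/\|\hat\theta_t\|$ and $\ell_t=1-\tr\Sigma_t/d$. Then $\ell_0=0$ and $0\le\ell_{t+1}-\ell_t\le1/d$. Let $\G_t$ consist of $\F_t$ and the samples drawn before period $t$. Given $\G_t$, the vectors $\theta$ and $\hat\theta_t$ are independent with law $N(m_t,\Sigma_t)$.

\emph{Step 1: an action introduced in period $k$ is worth about $\ell_k$.} Both $\theta$ and $\hat\theta_k$ are marginally $N(0,I)$, and $\theta-\hat\theta_k$ is $N(0,2\Sigma_k)$ given $\G_k$. By Bernstein's inequality, their squared norms divided by $d$ are within any fixed distance of $1$, $1$ and $2(1-\ell_k)$, except with probability $e^{-\Omega(d)}$. By polarization, $\theta^\top\hat\theta_k/d$ is then close to $\ell_k$. The same holds with $\hat\theta_t$ in place of $\theta$ for $t>k$, because $(\G_t,\hat\theta_t)$ and $(\G_t,\theta)$ have the same law. A union bound gives an event $E$ of probability $1-o(1)$ on which, for all $k,t\le n$,
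\[
\Big|\frac{\|\hat\theta_t\|}{\sqrt d}-1\Big|\le\eta,\qquad
\Big|\frac{\theta^\top B_k}{\sqrt d}-\ell_k\Big|\le\eta,\qquad
\Big|\frac{\hat\theta_t^\top B_k}{\sqrt d}-\ell_k\Big|\le\eta\ \text{ if }k<t .
\]
On $E$, a later sample accepts $B_k$ whenever $\ell_k\ge c+2\eta$, and it accepts $B_k$ only if $\ell_k\ge c-2\eta$.

\emph{Step 2: STS does not go much beyond level $c$.} Let $\tau$ be the first $k$ with $\ell_k\ge c+2\eta$. This is a stopping time for $(\G_k)$. Let $\mathcal N$ be the set of vectors that accept none of $A_0,\dots,A_{\tau-1}$. Define
\[
F_j=\{\tau<\infty\text{ and }\hat\theta_\tau,\dots,\hat\theta_{\tau+j-1}\notin\mathcal N\},\qquad p_j=\Prob(F_j,\ \theta\in\mathcal N).
\]
With $\pi_j=\Prob(\theta\in\mathcal N\mid\G_{\tau+j})$, we have $p_j=\E[\mathbf 1_{F_j}\pi_j]$ and
\[
p_{j+1}=\E[\mathbf 1_{F_j}\pi_j(1-\pi_j)]\le p_j-p_j^2 .
\]
Thus $p_j\le1/j$. A recursion of this kind appears in the appendix of \cite{rtv}.

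Fix $t\le n$, and let $K\le t$ be the period in which the action $A_t$ was introduced, so that $A_t=B_K$. The sample $\hat\theta_t$ accepts no action played before period $K$. Suppose that $E$ holds and $K\ge\tau+j$. Then $\hat\theta_t\in\mathcal N$. Moreover, no action was introduced in periods $\tau,\dots,\tau+j-1$, since $\hat\theta_t$ would accept it. So $F_j$ holds. The event $F_j\cap\{\tau+j\le t\}$ is in $\G_t$, and on it $\mathcal N$ is determined by $\G_t$. We may therefore replace $\hat\theta_t$ by $\theta$, which gives $\Prob(E,\,K\ge\tau+j)\le p_j$. Take $j=\lceil\sqrt d\rceil$. With probability $1-o(1)$,
\[
\ell_K\le\max\{c+2\eta,0\}+(j+1)/d .
\]

\emph{Step 3: comparison with TS.} Couple TS to STS so that they agree until STS first repeats an action. If there is no repeat before period $t$, then $\ell_K\le\ell_t=\ell_t^{\rm TS}$. Otherwise, on $E$, the first repeated action $B_k$ has $\ell_k^{\rm TS}=\ell_k\ge c-2\eta$, so $\ell_t^{\rm TS}\ge\max\{c-2\eta,0\}$. In both cases, outside an event of probability $o(1)$,
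\[
\theta^\top A_t/\sqrt d\le\ell_K+\eta\le\ell_t^{\rm TS}+5\eta+o(1).
\]
The exceptional event contributes $o(1)$ to the expectation because $\E\|\theta\|^2=d$. By \eqref{eq:linrew}, $\E\ell_t^{\rm TS}=r_{\rm TS}(th)+o(1)$. All errors are uniform in $t\le n$, and $\eta$ is arbitrary. The discounted claim follows from \eqref{eq:mix} and the bound $|V(T)|\le T$.
\end{proof}

\section{Proof of Theorem \ref{thm:rd}: Rate-Optimal Benchmarks}

In this section, write $c$ for $c_d$ and put $w=1-c^2$. Both stay bounded away from zero. For $t=\lfloor s/h\rfloor$, let $\bar q(s)=\E\|m_t\|^2/d$. We use Talagrand's transportation inequality \cite{tal} in the following form. If $Q$ is Gaussian with covariance at most $I$, then any law $P$ can be coupled to $Q$ with mean squared distance at most $2\KL(P\|Q)$.

\begin{lemma}\label{lem:rd}
A rate-optimal benchmark has $r(s)=c\,\bar q(s)+o(1)$, uniformly in $s\le T$.
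\end{lemma}

\begin{proof}
We have $\E\|\theta-c\psi\|^2=dw$. Comparing Gaussian densities gives
\begin{equation}\label{eq:K}
0\le\Delta:=\E\,\KL\big(\Prob(\theta\in\cdot\mid\psi)\,\big\|\,N(c\psi,wI)\big)=\I(\theta;\tilde A)+\frac d2\log w .
\end{equation}
Rate-optimality says that $\Delta=o(d)$.

Consider a second model in which $\psi$ has the same marginal law, $\theta$ is $N(c\psi,wI)$ given $\psi$, and the history is generated from $\theta$ by the same policy. The divergence between the two laws of $(\psi,\theta,\F_t)$ is $\Delta$. In the second model, the law of $\theta$ given $(\psi,\F_t)$ is Gaussian, with covariance $B=(\Lambda_t+I/w)^{-1}\preceq I$ and mean $B(\Sigma_t^{-1}m_t+c\psi/w)$. By the chain rule, the true conditional law has expected divergence at most $\Delta$ from this Gaussian.

Apply Talagrand's inequality conditionally on $(\psi,\F_t)$. On an extension of the true probability space,
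\[
\theta=B(\Sigma_t^{-1}m_t+c\psi/w)+\Gamma+\xi_0,
\]
where $\Gamma$ is $N(0,B)$ given $(\psi,\F_t)$ and $\E\|\xi_0\|^2\le2\Delta$. Subtracting conditional means given $\F_t$ yields
\begin{equation}\label{eq:decomp}
\theta-m_t=\frac cwB(\psi-\E_t\psi)+\Gamma+\xi,\qquad\E\|\xi\|^2\le2\Delta .
\end{equation}
We compute $\E[(\theta-m_t)^\top B^{-1}(\theta-m_t)]$ in two ways. Since $B^{-1}=\Sigma_t^{-1}+(c^2/w)I$, it equals $d+(c^2/w)\,d\,(1-\bar q)$. Alternatively, expand the right factor by \eqref{eq:decomp}, and use
\[
\E[(\theta-m_t)^\top(\psi-\E_t\psi)]=d(c-r),\qquad
\E[(\theta-m_t)^\top B^{-1}\Gamma]=d+\E[\xi^\top B^{-1}\Gamma].
\]
The second of these identities again comes from \eqref{eq:decomp}. Equating the two results gives
\[
\frac{cd}w\,(r-c\bar q)=\E\big[\xi^\top B^{-1}(\Gamma+\theta-m_t)\big].
\]
Now $\E\|B^{-1}\Gamma\|^2=\E\tr B^{-1}\le d(T+1/w)$. The matrices $B$ and $\Sigma_t$ commute and $B^{-1}\Sigma_t\preceq I/w$, so $\E\|B^{-1}(\theta-m_t)\|^2\le w^{-1}\E\tr B^{-1}$. By the Cauchy--Schwarz inequality, the right side of the last display is $O(\sqrt{\Delta d})=o(d)$.
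\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rd}]
Use the quantities of Appendix~\ref{app:general} with $g_i\equiv c$, and let $\bar S$ be the average of $S$ over coordinates. By \eqref{eq:S} and Lemma~\ref{lem:rd},
\[
\bar S(s)\le\int_0^s(1-2cr+c^2\bar q)\,ds'=s-cV_{\tilde A}(s)+o(1).
\]
Average \eqref{eq:v2} over coordinates with $y=1+\bar S$, and use $\E v^2\ge0$ and Lemma~\ref{lem:mean}. This gives $\bar q\le f(\bar S)+o(1)$, where $f(x)=x/(1+x)$. The function $f$ is increasing and $1$-Lipschitz on $[0,\infty)$. So there is a $\zeta=o(1)$ such that, for almost every $s\le T$,
\begin{equation}\label{eq:ode}
V_{\tilde A}'(s)\le c\,f\big(s-cV_{\tilde A}(s)\big)+\zeta .
\end{equation}

Let $x=\sqrt{1+2s}-1$, so that $s=x+x^2/2$. Define $\bar V(s)=c^{1/3}U_s(1)=c^{1/3}x^2/2$. Then $\bar V'=c^{1/3}f(x)$ and $s-c\bar V=x\big(1+(1-c^{4/3})x/2\big)$. Using $1/(1+a)\ge1-a$ and then the inequality of arithmetic and geometric means, for $s>0$,
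\[
\frac1{f(s-c\bar V)}=1+\frac1{s-c\bar V}\ge\frac1x+\frac{1+c^{4/3}}2\ge\frac1x+c^{2/3}\ge\frac{c^{2/3}}{f(x)} .
\]
That is, $c\,f(s-c\bar V)\le\bar V'$. Together with \eqref{eq:ode}, this shows that $(V_{\tilde A}-\bar V)'\le\zeta$ almost everywhere on the set where $V_{\tilde A}>\bar V$. Both functions are Lipschitz and vanish at zero, so
\[
V_{\tilde A}(T)\le c^{1/3}U_T(1)+\zeta T .
\]
Since $V_{\rm TS}(T)\to U_T(1)$, this is the first claim. Averaging over $T=\T$ gives $\limsup\Rew_{\tilde A}(H)\le c^{1/3}(1-J(H))$, and \eqref{eq:mix} turns this into the second claim.
\end{proof}

\end{document}
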